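# The Price of Weight Sharing in Order-based Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-based structure learning with normalizing flows uses one masked network to fit the data under many orderings of the variables. We ask whether a small shared network must exist when every ordering has a small near-optimal flow of its own. For affine flows with a Gaussian base and the population likelihood, the answer is no. We construct identifiable additive noise models on $d$ variables in which each ordering is fit to within $2^{-d}$ nats by $O(d^2)$ parameters, while every shared network of size at most $2^{cd}$, for a constant $c>0$, loses at least $d$ nats on 99% of the orderings. This example relies on rare events. Under the decisional Diffie–Hellman assumption against circuits, we obtain a superpolynomial separation for efficiently samplable models with uniformly bounded mechanisms. Finally, we consider flows with clamped outputs and efficiently samplable data satisfying moment and density bounds. Provided one-way functions exist, we prove that weights can always be shared, with polynomial overhead and an arbitrarily small constant loss per variable, if and only if a weak form of public-key encryption does not exist.

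## 1 Introduction

A causal ordering can be learned by fitting an autoregressive model for each ordering and keeping the best fit. Kamkari et al. (2023) prove that this principle is sound for affine autoregressive normalizing flows (ANFs) when the data come from a restricted location-scale noise model (LSNM). Their result compares $d!$ separately optimized flows. To avoid training them all, their method OSLow uses a *masked flow ensemble*, in which the ordering selects a mask and all orderings use the same weights. The likelihoods of this ensemble then guide the search.

How closely can one set of weights stand in for the separate flows? If some ordering needs a large flow by itself, the ensemble must be large too, but this says nothing about sharing. We therefore study distributions for which **every** ordering has a small near-optimal flow. Linear Gaussian models are an encouraging example, since one covariance matrix determines all the flows through an efficient computation.

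We show that this example does not generalize, for two reasons. First, the separate flows can together contain exponentially much information. Second, even if the distribution has a short description, the weights for an ordering can be hard to obtain from its mask. The mask can act as a public key, with the weights as the secret key.

**Contributions.** (i) We prove an unconditional exponential separation between separate and shared flows, at any depth, on identifiable additive noise models (ANMs). (ii) Under a standard cryptographic assumption, we prove a superpolynomial separation on efficiently samplable ANMs with uniformly bounded mechanisms. It holds on almost all orderings. (iii) For clamped flows and efficiently samplable data with moment and density bounds, we show that a weak form of public-key encryption is necessary for a superpolynomial separation with constant loss per variable. Given one-way functions, it is also sufficient.

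## 2 Problem Setup

**Data-Generating Model.** A Gaussian ANM has equations
$$X_i=F_i(\mathbf X_{\mathrm{PA}_i})+\sigma_iU_i,\qquad i\in[d],$$
with continuous mechanisms $F_i$, constants $\sigma_i>0$, and independent standard normal $U_i$. We call it *identifiable* if it is a causally minimal restricted LSNM in the sense of Kamkari et al. (2023), so that their Proposition 1 applies.

**Likelihood of an Ordering.** Let $S_\pi(i)$ be the set of predecessors of $i$ in an ordering $\pi$. We call a pair $(i,S)$ with $i\notin S$ a *step*. An affine ANF computes a location $t_i$ and a scale $s_i>0$ from $\mathbf X_{S_\pi(i)}$. Dropping an additive constant, its expected negative log-likelihood is
$$\ell(\pi;\theta)=\sum_{i=1}^d\mathbb E\Big[\log s_i+\frac{(X_i-t_i)^2}{2s_i^2}\Big].$$
The optimum over all measurable locations and scales is
$$\ell^*(\pi)=\sum_{i=1}^d\Big(\tfrac12+\tfrac12\,\mathbb E\log\operatorname{Var}(X_i\mid\mathbf X_{S_\pi(i)})\Big).$$
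The *excess* $\Delta(\pi;\theta)=\ell(\pi;\theta)-\ell^*(\pi)$ is a sum of $d$ nonnegative terms, one per step.

**Masked Flow Ensembles.** We use the architecture of OSLow with data as inputs, ReLU activations, biases, and linear outputs $(t_i,\log s_i)$. Each neuron is permanently labelled by a variable. Under $\pi$, a hidden neuron labelled $j$ reads the neurons of the previous layer with labels in $S_\pi(j)\cup\{j\}$. An output labelled $i$ reads only the labels in $S_\pi(i)$.

A network has *size* at most $W$ if it has at most $W$ parameters, each of absolute value at most $2^W$. Depth is unrestricted. The network is a *dedicated flow* if its weights are chosen for one ordering, and an *ensemble* if the same weights serve all orderings.

**Clamping.** The implementation of OSLow bounds its log-scales. For $B\in[2,\infty]$, we write $\ell_B$ for the loss after both $t_i$ and $\log s_i$ are truncated to $[-B,B]$. Thus $\ell_\infty=\ell$.

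**Encryption.** Circuits are Boolean, nonuniform, and possibly randomized. All security, including that of one-way functions, is against polynomial-size circuits. A *scheme* consists of a polynomial $q$ and polynomial-size circuits $E_n(\kappa,b;r)$, which encrypt $b\in\{\pm1\}$ under a key $\kappa\in\{0,1\}^n$ using coins $r$. Probabilities are over uniform $b$ and $r$.

**Definition 1.** A key is *valid* if some circuit of size $q(n)$, which may depend on the key, recovers $b$ from the ciphertext with error at most $1/100$. A scheme is *breakable* if one polynomial-size circuit family, given the key and the ciphertext, has error at most $1/3$ for every valid key and all large $n$.

Ordinary public-key encryption gives a scheme that is not breakable. Our notion is weaker, since it requires no key generation. One of our results uses a stronger assumption.

**Assumption 1.** There is a scheme in which every key has an error-free decryption circuit of size $q(n)$, and every polynomial-size circuit family, given a uniform key and a ciphertext, guesses $b$ with probability at most $\frac12+o(1)$.

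ElGamal encryption satisfies Assumption 1 under the decisional Diffie–Hellman assumption for the quadratic residues modulo safe primes (ElGamal, 1985; Boneh, 1998). Take a prime of about $n/2$ bits and use $\kappa^2$ as the public key, replacing zero by one. This element is almost uniform, and its discrete logarithm decrypts.

Assumption 1 also implies that one-way functions exist. Inverting $(\kappa,b,r)\mapsto(\kappa,E_n(\kappa,b;r))$ reveals $b$, so this map is weakly one-way and can be amplified (Goldreich, 2001).

## 3 Related Work

Training one network under many orderings goes back to Uria et al. (2014) and Germain et al. (2015). Kamkari et al. (2023) use it for causal discovery, building on the causal flows of Khemakhem et al. (2021).

Two kinds of negative result are closest to ours. Kim et al. (2025) show, under average-case hardness conjectures, that masked models face intractable prediction problems even when one ordering is easy. There the difficulty lies in the individual prediction problems, whereas each of ours has a small solution. Yang et al. (2026) prove a loss gap for shared predictors with a restricted output interface, and note that it is not a bound on parameter counts. We know of no earlier superpolynomial lower bound for a shared network of arbitrary depth when all orderings are individually easy.

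Our proofs draw on learning theory and cryptography. Kearns and Valiant (1994) derive hardness of learning from public-key encryption, and Liu et al. (2025) relate public-key encryption to learning with access to the code of the sampler. Our sharing construction combines garbled circuits (Yao, 1986), threshold sharing (Shamir, 1979), and Berkowitz's (1982) replacement of negations by thresholds on a slice. It is closely related to the ad hoc private simultaneous messages protocols of Beimel et al. (2017). Our converse uses boosting in the style of Trevisan et al. (2009) and the loss comparison of Gopalan et al. (2023).

## 4 The Price of Sharing

### 4.1 An Unconditional Separation

**Theorem 1.** *There is $c>0$ such that, for all large $d$, some identifiable Gaussian ANM on $d$ variables has the following properties.*

1. *Every ordering has a dedicated flow with one hidden layer, size $O(d^2)$, and excess at most $2^{-d}$.*
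2. *Every ensemble of size at most $2^{cd}$ has excess at least $d$ on at least 99% of the orderings.*

The proof is in Appendix B. The dedicated flows differ in a single bias, which depends on the predecessor set of one variable. A lookup table therefore gives an equally good ensemble of size $2^{O(d)}$ (Lemma 1(b)), so the bound is tight up to the constant in the exponent.

This example stores its information in rare events of enormous magnitude. A practical sample would not contain them. We next remove this feature.

### 4.2 Masks as Public Keys

**Definition 2.** A family of distributions on $\mathbb R^{d}$, with $n\le d\le\operatorname{poly}(n)$, is *efficient* if:

- its coordinates have uniformly bounded fourth moments and marginal densities at most $2^{\operatorname{poly}(n)}$;
- for every $p$, a circuit of size $\operatorname{poly}(n,p)$ samples $\lfloor2^p\mathbf X\rfloor$ to within total variation $2^{-p}$.

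**Theorem 2.** *Under Assumption 1, there is an efficient family of identifiable Gaussian ANMs on $d=12n$ variables, with $|F_i|\le2$ and $\sigma_i\le1$, such that the following hold as $n\to\infty$.*

1. *Every ordering has a dedicated flow of size $\operatorname{poly}(d)$ and excess $2^{-\Omega(d)}$, uniformly over orderings.*
2. *Every polynomial-size family of ensembles has excess at least $d/25$ on all but a fraction $o(1)$ of the orderings.*

In the construction (Appendix C), the predecessor set of a variable specifies a public key. The values of those predecessors contain an encryption, under that key, of the variable's next digit. The data are generated before the ordering is chosen, so one sample must supply the right ciphertext for exponentially many keys. Garbled circuits make this possible.

### 4.3 When Sharing Is Free

**Definition 3.** *Sharing is free at level $B$* if, for every efficient family, polynomial $q$, and constant $\varepsilon>0$, there are polynomial-size ensembles $\theta_n$ such that
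$$\ell_B(\pi;\theta_n)\le\ell_B(\pi;\theta')+\varepsilon d$$
for all large $n$, all orderings $\pi$, and all dedicated flows $\theta'$ of size at most $q(n)$.

**Theorem 3.** *Fix $2\le B<\infty$.*

*(a) If every scheme is breakable, then sharing is free at level $B$.*

*(b) If one-way functions exist and some scheme is not breakable, then sharing is not free at level $B$, even for identifiable Gaussian ANMs.*

We prove (b) in Appendix C and (a) in Appendix D.

**Remark.** If $\mathsf{NP}\subseteq\mathsf{P/poly}$, every scheme is breakable. An attacker can encrypt polynomially many random bits and find the size-$q(n)$ circuit with the smallest empirical error. An unconditional proof that sharing is not free would therefore show $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

## 5 Conclusion & Limitations

Identifiability and small near-optimal flows for all orderings do not guarantee a small masked ensemble. For clamped flows on efficient data, and given one-way functions, the obstruction is exactly the existence of a scheme that is not breakable.

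Our results concern the ensemble as a substitute for many separate fits. They do not show that OSLow returns a wrong ordering, since its weights may specialize as the search concentrates. The examples are worst-case constructions, and those of Theorem 2 use exponentially small noise scales. The bounds for most orderings concern unclamped flows, while Theorem 3(b) concerns the worst ordering. We leave open whether a separation like Theorem 2 holds with polynomially bounded signal-to-noise ratios.

## A Networks, Circuits, and Identifiability

Parts (a) and (c) of the next lemma are standard simulations; compare Vardi et al. (2021).

**Lemma 1.**

*(a) For a network of size $W$, a circuit of size $\operatorname{poly}(W,d,p)$ computes $(t_i,\log s_i)$ to accuracy $2^{-p}$ from $\pi$, $i$, and polynomially many binary digits of $\mathbf x_{S_\pi(i)}$, provided these inputs lie in $[-2^p,2^p]$.*

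*(b) For any ordinary ReLU network $\Phi(i,\mathbf 1_S,\mathbf x\odot\mathbf 1_S)$, an ensemble of polynomially larger size has output $i$ equal to $\Phi$ at $S=S_\pi(i)$, for all $\pi$ and $i$.*

*(c) Let a circuit $C$ map $(i,S,\lfloor2^p\mathbf x_S\rfloor)$ to two fixed-point numbers. An ensemble of size $\operatorname{poly}(|C|,d,p,p')$ reproduces these outputs whenever all $x_j$ lie in $(-2^p,2^p)$ at distance at least $2^{-p'}$ from $2^{-p}\mathbb Z$. Each output may also be truncated to a prescribed interval.*

*Proof.* (a) The activations, and their Lipschitz constants in the inputs and weights, are at most $2^{\operatorname{poly}(W,p)}$. Fixed-point arithmetic with polynomially many digits therefore suffices.

(b) In the first layer, label $k$ computes $(x_k)_+$, $(-x_k)_+$, and $1$. In the second layer, each label $j$ copies all of these. After masking, label $j$ holds the indicator and values of $S_\pi(j)\cup\{j\}$. Using only connections within that label, it computes, for every $i$,
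$$\Phi(i,S_\pi(j)\cup\{j\})-\Phi(i,S_\pi(j)),$$
where we suppress $\mathbf x$. Output $i$ adds these differences over $j\in S_\pi(i)$ to the bias $\Phi(i,\emptyset)$. The sum telescopes.

(c) The ramp $\min\{1,(2^{p'}y)_+\}$ equals $\mathbf 1[y>0]$ when $|y|\ge2^{-p'}$. Binary search with such ramps extracts the digits. Set the digits of unobserved coordinates to zero using $\mathbf 1_S$, implement the gates and truncations with ReLUs, and apply (b). ∎

**Lemma 2.** *A Gaussian ANM is identifiable if every mechanism is bounded and is nonconstant in each parent.*

*Proof.* Nonconstant mechanisms imply causal minimality (Kamkari et al., 2023, Appendix B.3).

For an edge $j\to i$, the restricted condition considers each set of nondescendants of $i$ that contains the other parents and excludes $j$. It requires some value of these variables at which the conditional law of $(X_j,X_i)$ has no backward Gaussian location-scale model.

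Fix the other parents so that $F_i$ becomes a nonconstant function $F(x_j)$. The conditional density of the pair is proportional to
$$g(x)\exp\big(-(y-F(x))^2/2\sigma_i^2\big),\qquad g>0.$$
A backward model would make its logarithm quadratic in $x$ for almost every $y$. Subtracting at two values of $y$ would show that $F$ is a polynomial. This is impossible, since $F$ is bounded and nonconstant. ∎

## B Proof of Theorem 1

**The Model.** Put $m=d-1$, $\Lambda=e^{20d}$, and $D=2^d\Lambda^d$. Let $R_1,\dots,R_m,U$ be independent standard normals. Choose a continuous odd function $\phi$, supported on $d\le|x|\le d+1$, with $\mathbb E\phi(R_1)^2=1$ and $\|\phi\|_\infty\le e^{O(d^2)}$. A normalized pair of tent functions will do.

For a function $f:2^{[m]}\to\{0,\dots,d-1\}$, set
$$Y=\sum_{\emptyset\ne A\subseteq[m]}a_A\prod_{j\in A}\phi(R_j)+U,\qquad a_A^2=D^{|A|}\Lambda^{f(A)}.$$
The mechanism is bounded by some $H$ with $1\le H\le e^{O(d^3)}$. The model is identifiable by Lemma 2.

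Call $\mathbf R_S$ *typical* if all its coordinates lie in $[-d,d]$. This fails with probability $e^{-\Omega(d^2)}$. The products above are orthonormal and have mean zero. Given a typical $\mathbf R_S$, the variable $Y$ therefore has mean zero and variance
$$v(S)=1+\sum_{\emptyset\ne A\subseteq S^c}a_A^2.$$
If $k=|S^c|\ge1$, the terms other than $a_{S^c}^2$ sum to at most $2^mD^{k-1}\Lambda^{d-1}\le D^k$. Hence
$$a_{S^c}^2\le v(S)\le2a_{S^c}^2.\tag{1}$$

**Dedicated Flows.** For each root use $t=0$ and $s=1$. The excess of this step is at most the mutual information between the root and its predecessors, which is at most $I(\mathbf R;Y)$. Let $\mathcal E$ be the event that $\mathbf R$ is not typical. Outside $\mathcal E$ we have $Y=U$, so
$$I(\mathbf R;Y)\le\operatorname{Ent}(\mathbf 1_{\mathcal E})+\tfrac12\Pr(\mathcal E)\log(1+H^2)=e^{-\Omega(d^2)}.$$

For $Y$ with predecessor set $S$, use $t=0$ and
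$$\log s=\tfrac12\log v(S)+(\log H)\sum_{j\in S}(|R_j|-d+1)_+.$$
This needs two hidden neurons per root. We have $\mathbb E\log s\le\frac12\log v(S)+e^{-\Omega(d^2)}$. The conditional expectation of $Y^2/s^2$ is at most $1$ on typical inputs. On the other inputs $s\ge H$, so it is at most $2$.

The true conditional variance is at least $1$ everywhere and equals $v(S)\le e^{O(d^3)}$ on typical inputs. This step therefore also has excess $e^{-\Omega(d^2)}$, which proves part 1.

**Choice of $f$.** Call $k$ *central* if $\min(k,m-k)\ge d/1000$. There are then at least $2^{d/1000}$ subsets of size $k$.

For uniformly random $f$, a fixed deterministic circuit agrees with $f$ on a fraction at least $1/300$ of these subsets with probability $\exp(-\Omega(2^{d/1000}))$, by Hoeffding's inequality. There are only $\exp(O(d\,2^{d/2000}))$ circuits of size $2^{d/2000}$. Fix $f$ so that none of them reaches this agreement for any central $k$.

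**Ensembles.** At the step of $Y$, on a typical input, put $z=\log s-\frac12\log v(S)$. The conditional excess is at least
$$z+\tfrac12(e^{-2z}-1)\ge|z|-\tfrac12.$$
Compute $\log s-\frac12|S^c|\log D$ to accuracy $\frac12$, divide by $\frac12\log\Lambda$, and round to obtain a guess for $f(S^c)$. By (1), a wrong guess implies conditional excess at least $5d-2\ge4d$. Thus, if $\Delta(\pi;\theta)<d$ and $S^c\neq\emptyset$, the guess is correct with probability at least $1/2$ over the data.

Suppose more than 1% of the orderings have excess below $d$. At most 0.3% of the orderings have noncentral $|S^c|$. So for some central $k$, the guess is correct with probability at least $1/300$, conditionally on $|S^c|=k$.

Given $S$, generate the ordering by sorting $S$ and $S^c$ according to an independent uniform ordering of $[m]$. By averaging, we may fix this auxiliary ordering and the roots. Lemma 1(a) then gives a circuit of size $\operatorname{poly}(W,d)$, where $W$ is the size of the ensemble, that agrees with $f$ on a fraction at least $1/300$ of the $k$-subsets. For $W\le2^{cd}$ and small $c$, this contradicts the choice of $f$. ∎

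## C Proofs of Theorems 2 and 3(b)

Fix a scheme and assume that one-way functions exist. Put $m=4n$. For $T\subseteq[m]$, let $\kappa(T)$ be the lexicographic rank of $T$ among subsets of its size, modulo $2^n$. Ranks can be computed and inverted in polynomial time.

For $n\le k\le3n$ we have $\binom mk\ge4^n$. Hence $\kappa$ maps the $k$-subsets onto all keys, and a uniform $k$-subset gives a key within total variation $2^{-n}$ of uniform.

### C.1 A Ciphertext for Every Subset

We use the garbling theorem in the following form (Yao, 1986; Applebaum et al., 2006). Suppose one-way functions exist, and let $C(x,y)$ be a polynomial-size circuit with $x\in\{0,1\}^m$. From $y$ one can efficiently sample a string $G$ and labels $(e_j^0,e_j^1)_{j\le m}$ such that, for every $x$:

- $C(x,y)$ is efficiently and always recoverable from $(G,(e_j^{x_j})_j)$;
- this tuple is computationally indistinguishable from the output of an efficient simulator given only $C$, $x$, and $C(x,y)$.

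We also use Shamir's efficient sharing with threshold $k$: any $k$ shares determine the secret, and fewer are independent of it.

**Lemma 3.** *For $n\le k\le3n$, a polynomial-size randomized circuit maps $b$ to shares $w_1,\dots,w_m$ with the following properties.*

1. *If $|T|<k$, then $w_T$ is independent of $b$.*
2. *If $|T|>k$, then $b$ is efficiently computable from $(T,w_T)$.*
3. *If $|T|=k$, then a ciphertext $E_n(\kappa(T),b;r)$ with uniform $r$ is efficiently computable from $(T,w_T)$. Moreover, $w_T$ is computationally indistinguishable from an efficient simulation given $T$ and this ciphertext.*

*Proof.* Garble the circuit $C(\mathbf 1_T,(b,r))=E_n(\kappa(T),b;r)$ and draw uniform pads $\rho_1,\dots,\rho_m$. Distribute the following among $m$ parties, using independent threshold sharings:

- Give $e_j^1\oplus\rho_j$ to party $j$.
- Share $(G,\rho_1,\dots,\rho_m)$ among all parties with threshold $k$.
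- Share each $e_j^0$ among the parties other than $j$ with threshold $k$.
- Share $b$ among all parties with threshold $k+1$.

Properties 1 and 2 follow directly. Suppose $|T|=k$. The parties in $T$ recover $G$, the labels $e_j^1$ for $j\in T$, and the labels $e_j^0$ for $j\notin T$. These yield the ciphertext.

For $j\in T$ they hold only $k-1$ shares of $e_j^0$, and they hold only $k$ shares of $b$. Their view can therefore be sampled exactly from $G$ and the recovered labels, by repeating the sharing with dummy values for $b$ and the other labels. Composing this with the garbling simulator proves property 3. ∎

### C.2 The Model

There are $m$ *roots* $R_j$, $m$ *messages* $M_l$, and $m$ *targets* $Y_l$. The roots are independent standard normals and are the parents of all other variables.

For each $l\in[m]$ and $n\le k\le3n$, take a sign $b_{lk}$ and a separate instance of Lemma 3 that shares it with parameter $k$. Let the string $\omega$ list these signs, the coins of all instances, and one further sign $a$. Let $w_j(\omega)$ concatenate all shares of party $j$.

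Each root supplies a string $z_j=(\omega_j,P_j)$, where $\omega_j$ and $P_j$ have the lengths of $\omega$ and $w_j$. Define
$$\omega=\bigoplus_j\omega_j,\qquad Q=\big(w_j(\omega)\oplus P_j\big)_{j\le m}.$$
Read $Q$ as a nonnegative integer. Let $N$ be $n$ plus the length of the string $Q$, and put $\sigma=2^{-2N}$ and $K=2^{10N}$. We take $z_j$ to be the leading binary digits of the fractional part $\{KR_j\}$. With independent standard normal noises, set
$$M_l=a+2^{-N}Q+\sigma U_l,\qquad Y_l=\sum_{k=n}^{3n}2^{n-k}b_{lk}+\frac{2^{-2n}}{\sqrt3}U'_l.\tag{2}$$

To make the mechanisms continuous, multiply them by $\prod_j\chi(R_j)$. Here $\chi$ is piecewise linear, takes values in $[0,1]$, and has period $1/K$. It vanishes at the jumps of $z_j$ and equals $1$ outside a fraction $1/K$ of each period.

The mechanisms are bounded by $2$, all noise scales lie in $[\sigma,1]$, and the model is identifiable by Lemma 2. The mechanisms are $2^{\operatorname{poly}(n)}$-Lipschitz and computable to $p$ digits by circuits of size $\operatorname{poly}(n,p)$. Hence the family is efficient.

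The normal density and its products with $x$ and $x^2$ have bounded variation. Riemann sums therefore show that $\{KR_j\}$ has density $1+O(1/K)$ and that, uniformly,
$$\operatorname{Var}(R_j\mid\{KR_j\})\ge1-O(1/K).\tag{3}$$

The *ideal model* makes each $\{KR_j\}$ exactly uniform, keeps the conditional law of $R_j$ given $\{KR_j\}$, and omits $\chi$. For large $n$, it can be coupled to the actual model so that they differ with probability at most $\delta=2^{-9N}$.

For a step $(i,S)$, let $T$ index the roots in $S$. The ideal model has the following property.

**(★)** If $T\ne[m]$, then $\omega$ and the blocks of $Q$ indexed by $j\notin T$ are jointly uniform and independent of $\mathbf R_T$.

Call a step *critical* if its variable is a target, $S$ contains a message, and $n\le|T|\le3n$.

### C.3 Losses of Individual Steps

Define
$$\Psi(v)=\min_{|\log s|\le B}\Big(\log s+\frac v{2s^2}\Big).$$
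This function is increasing and concave, and it equals $\frac12+\frac12\log v$ when $|\log v|\le2B$. For $v\le4$ the minimizer satisfies $s^2\ge v$, so $\Psi'(v)\le1/(2v)$.

**Lemma 4.** *Let $(t,s)$ be any $B$-clamped predictor at a step $(i,S)$ of a message or target, and let $\tilde t$ be $t$ truncated to $[-2,2]$. Let $\xi\in[\sigma^2,4]$ be a function of the model's variables. If*
$$\mathbb E[(X_i-\tilde t)^2-\xi\mid\mathbf X_S]\ge0$$
*in the ideal model, then the loss of this step in the actual model is at least $\mathbb E\Psi(\xi)-O(2^{-n})$.*

*Proof.* In the actual model, put $V=\mathbb E[(X_i-\tilde t)^2\mid\mathbf X_S]$ and $\bar\xi=\mathbb E[\xi\mid\mathbf X_S]$. Since $i$ has no children, its noise is independent of $(F_i,\mathbf X_S)$. Thus $V\ge\sigma^2$. Since $|F_i|\le2$, truncation does not increase the conditional squared error, so the loss is at least $\mathbb E\Psi(V)$.

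Let $A=\{\bar\xi>V\}$, viewed as a set of values of $\mathbf X_S$. Then
$$\mathbb E(\bar\xi-V)_+=\mathbb E\big[\mathbf 1_A\big(\xi-\sigma_i^2-(F_i-\tilde t)^2\big)\big]=O(\delta),$$
because the integrand is bounded and has nonpositive expectation in the ideal model. Therefore
$$\mathbb E\Psi(V)\ge\mathbb E\Psi(\bar\xi)-O(\delta/\sigma^2).$$
Concavity gives $\mathbb E\Psi(\bar\xi)\ge\mathbb E\Psi(\xi)$. ∎

**Lemma 5.** *For every step there is a number $v$ with the following properties.*

1. *Every $B$-clamped predictor has loss at least $\Psi(v)-O(2^{-n})$.*
2. *At a noncritical step, a polynomial-size network has loss at most $\Psi(v)+O(2^{-n})$.*
3. *At a critical step, $v=4^{n-|T|}/3$. If $\kappa(T)$ has a decryption circuit of size $q(n)$ and error $\gamma$, a polynomial-size network has loss at most $\Psi(v)+6\gamma+O(2^{-n})$.*

*Proof.* At a root take $v=1$, $t=0$, and $s=1$. The other variables depend on $R_j$ only through $\{KR_j\}$, so (3) gives the lower bound. For the remaining steps we first work in the ideal model.

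*Messages.* Rounding an observed message to a multiple of $2^{-N}$ recovers $(a,Q)$, except with probability less than $\delta$. If $S$ contains a message or all roots, we can therefore compute the mechanism of $M_l$, and we take $v=\sigma^2$.

Otherwise $a$ is independent of $\mathbf X_S$ by (★). The conditional variance is then at least $v=(1-2^{-n})^2$, while $t=0$ has mean squared error $1+O(2^{-n})$.

*Targets.* If $T=[m]$, put $k=3n$. Otherwise, put $k=n-1$ if $S$ contains no message, and let $k$ be $|T|$ truncated to $[n-1,3n]$ if it does.

By (★) and Lemma 3, the signs $b_{lk'}$ with $k'>k$ are jointly uniform and independent of $\mathbf X_S$ and the earlier signs. Together with the noise, they contribute variance
$$v=\sum_{k'=k+1}^{3n}4^{n-k'}+\frac{4^{-2n}}3=\frac{4^{n-k}}3.$$
If all roots are observed, every sign is computable. A message together with $\mathbf R_T$ reveals $w_T$, so Lemma 3 recovers all signs with $k'<|T|$. At a critical step, the decryption circuit also recovers $b_{lk}$ with error $\gamma$. The resulting prediction has mean squared error at most $v(1+12\gamma)+O(\delta)$, where $\gamma=0$ at noncritical steps.

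Lemma 4 with $\xi=v$ now gives all the lower bounds. For the upper bounds, implement the predictions by Lemma 1(c), truncated to $[-2,2]$. The marginal densities are at most $1/\sigma$, so polynomial $p$ and $p'$ make the simulation fail with probability at most $\delta$. Passing to the actual model changes the mean squared error by $O(\delta)$. Use the constant scale that attains $\Psi(v)$. Since $s^2\ge v\ge\sigma^2$, the claimed bounds follow. ∎

**Lemma 6.** *For every polynomial-size family of ensembles there is a polynomial-size attacker, taking $\pi$, $l$, and a ciphertext as input, with the following property. Suppose the step of $Y_l$ in $\pi$ is critical, and either $B=\infty$ or $|T|=n$. Let $e(\pi,l)$ be the attacker's error under the key $\kappa(T)$. Then the ensemble's loss at this step is at least*
$$\Psi(v)+\tfrac12e(\pi,l)-o(1),$$
*uniformly in $\pi$ and $l$.*

*Proof.* Put $k=|T|$ and
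$$t'=2^{k-n}\Big(\tilde t-\sum_{k'<k}2^{n-k'}b_{lk'}\Big).$$
By Lemma 1(a), a circuit given $\mathbf X_S$ and the earlier signs computes $t'$ to accuracy $1/10$ whenever the inputs lie in $[-2^n,2^n]$. It guesses that $b_{lk}$ is the sign of the result.

Let $\mathcal W$ be the event that the inputs are in this range and the guess is wrong. In the ideal model,
$$\mathbb E\big[(Y_l-\tilde t)^2\mid\mathbf X_S,(b_{lk'})_{k'\le k}\big]=v\big(1+3(b_{lk}-t')^2\big)\ge v(1+2\cdot\mathbf 1_{\mathcal W}).$$
Under either hypothesis, $\Psi(3v)-\Psi(v)=\frac12\log3>\frac12$. Lemma 4 therefore bounds the loss below by $\Psi(v)+\frac12\Pr(\mathcal W)-O(2^{-n})$.

Given a ciphertext, the attacker simulates the shares held by $T$ in instance $(l,k)$, using Lemma 3. It samples all other instances with their signs, the sign $a$, the roots $\mathbf R_T$, and the noises. It forms the blocks of $Q$ indexed by $T$ and chooses the others uniformly. It then assembles $\mathbf X_S$ by (2), to the required precision, and makes the guess above.

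By (★), the coupling, and Lemma 3, its error differs from $\Pr(\mathcal W)$ by $o(1)$. This is uniform, since a sequence of exceptions $(\pi,l)$ could be wired into a distinguishing circuit. ∎

### C.4 Proof of Theorem 2

Take $B=\infty$ and the scheme of Assumption 1. Lemma 5 applies with $\gamma=0$ at every step. Every ordering thus has a polynomial-size dedicated flow with excess $O(d\,2^{-n})$.

For part 2, consider the following adversary on a uniform key $\kappa$ and a ciphertext. It draws $\pi$ and $l$ uniformly, and guesses at random if the step of $Y_l$ is not critical. Otherwise it redraws $T$ uniformly among the subsets of the same size with $\kappa(T)=\kappa$. It assigns $T$ uniformly to the root positions before $Y_l$, and the remaining roots uniformly to those after. The resulting pair $(\pi,l)$ is within $o(1)$ of uniform.

The adversary estimates $e(\pi,l)$ to accuracy $1/n$, with probability $1-o(1)$, by encrypting its own bits. It runs the attacker of Lemma 6 and reverses the answer if the estimate exceeds $1/2$. Its success probability is at least
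$$\tfrac12+\mathbb E\big[\,|e(\pi,l)-\tfrac12|\,\mathbf 1_{\mathrm{critical}}\big]-o(1).$$
By Assumption 1, the expectation is $o(1)$. Markov's inequality shows that, for all but a fraction $o(1)$ of the orderings, the sum of $|e(\pi,l)-\frac12|$ over critical steps is $o(m)$.

Generate $\pi$ by giving the variables independent uniform arrival times in $[0,1]$. With probability $1-o(1)$, the first message arrives at time $o(1)$, and the $n$th and $(3n+1)$st roots arrive at times $\frac14+o(1)$ and $\frac34+o(1)$. So, with probability $1-o(1)$, there are $(\frac12+o(1))m$ critical steps.

Lemmas 5 and 6 now give
$$\Delta(\pi;\theta)\ge\frac m8-o(m)=\frac d{24}-o(d)$$
on all but a fraction $o(1)$ of the orderings. ∎

### C.5 Proof of Theorem 3(b)

Use a scheme that is not breakable. Given $\kappa$, let $T$ be the $n$-subset of rank $\kappa$. Let $\pi_\kappa$ list the messages, then $\mathbf R_T$, then the targets, and then the remaining roots. All target steps are critical, with $|T|=n$.

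Fix any polynomial-size family of ensembles. Run the attacker of Lemma 6 with $\pi_\kappa$ and uniform $l$. Since the scheme is not breakable, for infinitely many $n$ there is a valid $\kappa$ with $\frac1m\sum_le(\pi_\kappa,l)>\frac13$.

By Lemmas 5 and 6, the ensemble's loss on $\pi_\kappa$ exceeds that of a dedicated flow by at least
$$m\Big(\frac16-\frac6{100}-o(1)\Big)\ge\frac d{30}.$$
The size of this dedicated flow is bounded by a polynomial independent of the ensemble. Hence sharing is not free. ∎

## D Proof of Theorem 3(a)

Fix the family, $B$, $q$, and $\varepsilon$. Constants may depend on these but not on $n$.

**Discretization.** Let $\bar X_i$ be $X_i$ truncated to $[-\Gamma,\Gamma]$. By the fourth-moment bound, predicting $\bar X_i$ instead of $X_i$ changes the expected loss of any clamped predictor by $O(\Gamma^{-2})$.

Put $\tau=(\bar X_i/\Gamma,\bar X_i^2/\Gamma^2)\in[-1,1]^2$. The loss of an output $a=(t,s)$ is affine in $\tau$:
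$$L(a,\tau)=\alpha(a)+\langle\eta(a),\tau\rangle,\qquad\|\eta(a)\|_\infty\le C.$$
Round the outputs to a fixed finite grid $\mathcal A$, round the coefficients to dyadic numbers, and replace $\mathbf X$ by the output of its sampler at polynomial precision. With $\Gamma$ a large constant and sufficiently fine rounding, these changes alter the step losses of all size-$q(n)$ flows by at most $\varepsilon/8$. By Lemma 1(a), each such flow becomes, at each step, an $\mathcal A$-valued circuit $a^*(\mathbf X_S)$ of size at most a fixed polynomial $q'(n)$.

For $f\in[-1,1]^2$, let $a(f)$ minimize $L(\cdot,f)$ over $\mathcal A$. We build one circuit $f(i,S,\mathbf X_S)$, starting from $f=0$. Call a step *finished* if
$$\mathbb EL(a(f),\tau)\le\mathbb EL(a^*,\tau)+\varepsilon/2$$
for all circuits $a^*$ of size at most $q'(n)$.

**An Unfinished Step Gives a Valid Key.** Since $L(a(f),f)\le L(a^*,f)$, an unfinished step has a circuit $a^*$ with
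$$\mathbb E\big\langle\eta(a(f))-\eta(a^*),\,\tau-f\big\rangle>\varepsilon/2.$$
A function with values in $[-2C,2C]$ is $2C$ times an average of its $\pm1$-valued threshold functions. Hence there are $u\in\{1,2\}$ and a polynomial-size circuit $h(\mathbf X_S)\in\{\pm1\}$ with
$$\mathbb E[h\,(\tau_u-f_u)]\ge\gamma:=\varepsilon/(8C).$$

Define a scheme with keys $\kappa=(i,S,u)$, padded to a fixed polynomial length. To encrypt $b$, draw $J$ independent copies of $(\mathbf X,V)$, where $V\in\{\pm1\}$ satisfies
$$\mathbb E[V\mid\mathbf X]=(\tau_u-f_u)/2,$$
and output the $J$ pairs $(\mathbf X_S,bV)$.

For each pair, $h(\mathbf X_S)\,bV$ equals $b$ with probability at least $\frac12+\frac\gamma4$. For a large constant $J$, a majority vote has error at most $1/100$. Thus every unfinished step has a valid key.

**An Attacker Improves All Unfinished Steps.** By hypothesis, one polynomial-size attacker has error at most $1/3$ on all valid keys. Its expected outputs for $b=1$ and $b=-1$ differ by at least $2/3$.

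Let $A'(\kappa,\mathbf x_S,v)$ run this attacker with $(\mathbf x_S,v)$ in a uniformly random position, fresh pairs for $b=1$ before it, and fresh pairs for $b=-1$ after it. Telescoping over the positions gives
$$\mathbb E[A'(\kappa,\mathbf X_S,V)-A'(\kappa,\mathbf X_S,-V)]\ge\frac2{3J}.$$
Put
$$h'=\tfrac12\big(A'(\kappa,\mathbf X_S,1)-A'(\kappa,\mathbf X_S,-1)\big)\in[-1,1].$$
The left side of the inequality equals $2\,\mathbb E[Vh']=\mathbb E[h'(\tau_u-f_u)]$.

Let $\rho=1/(4J)$. There are at most $d2^d$ keys. By Hoeffding's inequality and a union bound, we can replace $h'$ by its average over polynomially many fixed coin sequences while keeping this correlation at least $2\rho$ for every valid key. For the same reason, polynomially many fixed samples let a circuit estimate the correlation to accuracy $\rho/2$ for all keys at once.

Whenever the estimate is at least $3\rho/2$, replace $f_u$ by $f_u+\rho h'$, truncated to $[-1,1]$. Every valid key triggers an update. In any update the true correlation is at least $\rho$, so $\mathbb E\|\tau-f\|^2$ falls by at least $2\rho^2-\rho^2=\rho^2$.

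A step with no update is finished. The circuit can detect that no update occurred, and it freezes that step from then on.

**Termination.** Repeat this procedure with the new $f$. At each step the initial value of $\mathbb E\|\tau-f\|^2$ is at most $2$. After $\lfloor2/\rho^2\rfloor+1$ rounds, all steps are therefore frozen and finished. Each round enlarges the circuit polynomially, and the number of rounds is constant, so the final circuit has polynomial size.

Finally, convert $a(f)$ to an ensemble by Lemma 1(c). The moment and density bounds make the probability of simulation failure $o(1)$ at polynomial precision. Clamped losses have bounded second moments, so this changes each step loss by $o(1)$. Undoing the discretization and summing over the $d$ steps gives
$$\ell_B(\pi;\theta_n)\le\ell_B(\pi;\theta')+\varepsilon d$$
for all large $n$, all orderings $\pi$, and all dedicated flows $\theta'$ of size at most $q(n)$. ∎
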